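# Learning Theory for Non-Smooth Kernel Bilevel Optimization: The Margin Is Determinantal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning a support vector machine is among the oldest bilevel problems in machine learning, yet the learning theory of kernel bilevel optimization requires a *smooth* inner loss. For the hinge and pinball losses, the gradient of the empirical value function is governed by the *margin points*, the samples at which the loss is evaluated at its kink. We determine their limit law. For fixed regularization $\lambda$ and a regular population margin, they converge to a *determinantal point process*, and hyperparameters with separated margins give independent processes. For kernel quantile regression with $n$ samples, we also prove a total variation bound of order $(n\lambda^3)^{-1/2}$, valid for any bounded kernel and any design. As a consequence, the exact empirical gradient has a *random* limit whose mean is the population gradient. The empirical value function can be nearly stationary on an asymptotically dense set, while full-batch gradient descent with perturbed queries converges in law to *stochastic* gradient descent on the population problem.

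## 1 Introduction

Gradient-based hyperparameter selection differentiates a validation loss through the solution of a training problem. Support vector machines (SVMs) were an early application [13], and the computation of such derivatives for non-smooth training problems is now well understood [2, 10]. Their *statistical* meaning is less clear. The practitioner wants a stationary point of the population objective, so the empirical gradient must carry information about the population gradient.

El Khoury et al. [6] studied this question for *Kernel Bilevel Optimization*, where the inner variable belongs to a reproducing kernel Hilbert space (RKHS) $\mathcal H$:
$$\min_{\omega}\ \mathcal F(\omega):=L_{out}(\omega,h^\star_\omega)\quad\text{s.t.}\quad h^\star_\omega=\operatorname*{arg\,min}_{h\in\mathcal H}L_{in}(\omega,h).\tag{KBO}$$
For $C^3$ losses, they showed that the gradient of the empirical value function $\widehat{\mathcal F}$, built from $n$ inner and $m$ outer samples, approximates $\nabla\mathcal F$ uniformly at the rate $n^{-1/2}+m^{-1/2}$. They left non-smooth losses, and the hinge loss in particular, as an open direction. Later work treats un-regularized problems [8] and neural networks [7], in both cases with squared losses.

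A kink changes the nature of the problem. The population objective has curvature because probability mass crosses the kink when $h$ moves. The empirical loss is piecewise linear, and its only substitute for curvature is the set of samples lying exactly on a kink. For an SVM, these are the *free support vectors*. In the present work, we identify the law of this set and deduce the behavior of $\nabla\widehat{\mathcal F}$.

**Contributions.** We prove that the margin points converge to a determinantal point process (DPP) built from the population Hessian, jointly over several hyperparameters (Theorem 4.1). Their number is asymptotically a sum of independent Bernoulli variables whose mean is an *effective dimension*. For quantile regression, we give a non-asymptotic, dimension-free version that allows $\lambda\to0$ (Theorem 4.2). We then obtain the limit law of $\nabla\widehat{\mathcal F}$ (Theorem 4.3). It shows that the gradient bound of [6] fails for the hinge loss, even pointwise and without a rate, although the limit is centered at $\nabla\mathcal F$. Finally, we derive the consequences for stationarity and for gradient descent (Corollaries 4.4 and 4.5).

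**Organization of the paper.** Section 2 describes the population problem and Section 3 its empirical version. Section 4 contains the main results, the proof strategy, and the applications to gradient methods. Section 5 works out an example. All proofs are in the appendices.

## 2 Non-smooth kernel bilevel optimization

### 2.1 Problem formulation

Samples $z=(x,y)$ belong to $\mathcal Z=\mathbb R^p\times\mathcal Y$, where $\mathcal Y$ is a Euclidean space or a finite set. Densities refer to Lebesgue measure, times counting measure if $\mathcal Y$ is finite, and $\nabla_z$ acts on the continuous coordinates. Let $K$ be the kernel of $\mathcal H$ and $K_x=K(x,\cdot)$. For $\omega$ in an open set $\Omega\subset\mathbb R^d$ and $\lambda>0$, we set
$$L_{out}(\omega,h)=\mathbb E_{\mathbb Q}[\ell_{out}(\omega,h(x),y)],\qquad L_{in}(\omega,h)=\mathbb E_{\mathbb P}[\ell_{in}(\omega,h(x),z)]+\tfrac\lambda2\|h\|_{\mathcal H}^2.$$
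Up to a term that does not depend on $v$, the inner loss is
$$\ell_{in}(\omega,v,z)=a(\omega,z)\,v+c(\omega,z)\,\big(v-b(\omega,z)\big)_+ .$$

**Assumptions.** The following are in force everywhere except in Theorem 4.2.

- **(A)** (Regularity of $K$). The map $x\mapsto K_x\in\mathcal H$ is of class $C^1$.
- **(B)** (Distributions). $\mathbb P$ has a $C^1$ density $\mathsf p$ with compact support $Z$, and $\mathbb Q$ has compact support.
- **(C)** (Losses). The functions $a,b,c$ are $C^1$ and $c>0$. The function $\ell_{out}$ and its first derivatives in $(\omega,v)$ are jointly continuous.

Assumption (A) covers the Gaussian and polynomial kernels. We write $\kappa$ for a bound on $K(x,x)$ over $Z$.

Define the *residual* $r_\omega(z)=h^\star_\omega(x)-b(\omega,z)$ and the *population margin* $M_\omega=\{z\in Z:r_\omega(z)=0\}$. We call $\omega$ *regular* if $\nabla_zr_\omega\neq0$ on $M_\omega$. In that case, with $\mathrm dS$ the surface measure on $M_\omega$, let
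$$\mathrm d\pi_\omega=\frac{\mathsf p}{\|\nabla_zr_\omega\|}\,\mathrm dS,\qquad \mathrm d\nu_\omega=c(\omega,\cdot)\,\mathrm d\pi_\omega,\qquad H_\omega=\int K_x\otimes K_x\,\nu_\omega(\mathrm dz).$$
Two regular parameters are *separated* if $\pi_\omega(M_{\omega'})=0$. This relation is symmetric, since it says that $\int_{M_\omega\cap M_{\omega'}}\mathsf p\,\mathrm dS=0$. An open set $U\subset\Omega$ is *admissible* if its points are regular and almost every pair of them is separated. The latter holds when the margin moves with $\omega$ (Remark A.2).

### 2.2 Examples in machine learning

**Support vector machines.** The loss $\omega(1-yv)_+$, with $y\in\{\pm1\}$ and $\omega>0$, corresponds to $a=-\omega\mathbf 1\{y=1\}$, $b=y$ and $c=\omega$. Regularity means that $\nabla h^\star_\omega(x)\ne0$ at the points of $Z$ where $y\,h^\star_\omega(x)=1$.

**Reweighted quantile regression.** For $y\in\mathbb R$ and a level $\tau\in(0,1)$, take $c(\omega,z)[(v-y)_+-\tau(v-y)]$, where $\omega$ parameterizes the sample weights. Every $\omega$ is regular because $\partial_yr_\omega=-1$. For the Gaussian kernel, the elements of $\mathcal H$ are analytic, so $\omega$ and $\omega'$ are separated whenever $h^\star_\omega\neq h^\star_{\omega'}$.

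### 2.3 Implicit differentiation across the margin

With the derivatives of $\ell_{out}$ evaluated at $(\omega,h^\star_\omega(x),y)$, define
$$g_\omega=\mathbb E_{\mathbb Q}[\partial_v\ell_{out}\,K_x]\in\mathcal H,\qquad u_\omega=\mathbb E_{\mathbb P}\big[(\partial_\omega a+\partial_\omega c\,\mathbf 1\{r_\omega>0\})K_x\big]\in\mathcal H^d,$$
$$w_\omega(z)=\partial_\omega b(\omega,z)+\lambda^{-1}u_\omega(x),\qquad \Gamma^0_\omega=\mathbb E_{\mathbb Q}[\partial_\omega\ell_{out}]-\lambda^{-1}\langle u_\omega,g_\omega\rangle_{\mathcal H}.$$

**Proposition 2.1 (Population gradient).** *If $\omega$ is regular, then $\mathcal F$ is $C^1$ near $\omega$ and*
$$\nabla\mathcal F(\omega)=\Gamma^0_\omega+\int w_\omega(z)\,\big[(H_\omega+\lambda)^{-1}g_\omega\big](x)\,\nu_\omega(\mathrm dz).\tag{1}$$

The proof is in Appendix A. The operator $H_\omega+\lambda$ is the Hessian of $L_{in}$. Its expression as an integral over the margin is known for linear SVMs [16].

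## 3 Finite-sample approximation of (KBO)

### 3.1 Margin points and the empirical gradient

Let $\hat h_\omega$ and $\widehat{\mathcal F}$ be obtained by replacing $\mathbb P$ and $\mathbb Q$ with the empirical measures of $n$ and $m$ i.i.d. samples. Denote the inner samples by $z_1,\dots,z_n$. The solution $\hat h_\omega$ is characterized by
$$\lambda n\,\hat h_\omega+\sum_{i=1}^n\big(a(\omega,z_i)+c(\omega,z_i)\alpha_i\big)K_{x_i}=0.\tag{2}$$
Here the *multiplier* $\alpha_i\in[0,1]$ equals $1$ if $\hat h_\omega(x_i)>b(\omega,z_i)$ and $0$ if $\hat h_\omega(x_i)<b(\omega,z_i)$. If the multipliers are not unique, we take the vector of least norm. The *margin points* are
$$\widehat\Xi_\omega=\{z_i:\hat h_\omega(x_i)=b(\omega,z_i)\}.$$

For a finite set $S$, let $\mathbf K_S$ be its Gram matrix and $f(S)$ the array of values of a function $f$ on $S$. We call $\omega$ *non-degenerate* for the sample if $\mathbf K_{\widehat\Xi_\omega}$ is invertible and the margin points have multipliers in $(0,1)$.

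**Proposition 3.1 (Empirical gradient).** *If $\omega$ is non-degenerate, then $\widehat{\mathcal F}$ is $C^1$ near $\omega$ and, with $S=\widehat\Xi_\omega$,*
$$\nabla\widehat{\mathcal F}(\omega)=\widehat\Gamma^0_\omega+\hat w_\omega(S)^\top\mathbf K_S^{-1}\hat g_\omega(S).\tag{3}$$
*Hats indicate that the distributions, $h^\star_\omega$ and $\mathbf 1\{r_\omega(z_i)>0\}$ are replaced by the empirical measures, $\hat h_\omega$ and $\alpha_i$.*

This is the usual active-set formula [2, 10, 13], proved in Appendix A for completeness. Where (1) involves a ridge regression on the whole margin, (3) involves an interpolation on $\widehat\Xi_\omega$.

**Non-applicability of existing results.** The analysis in [6] relies on the concentration of an empirical Hessian, which does not exist here. The solution $\hat h_\omega$ still converges at the rate $n^{-1/2}$, but the margin points change under perturbations of size $1/n$. Sparseness results for SVMs [21] count all support vectors, most of which are off the margin. In kernel quantile regression, the number of margin points serves as an estimate of the degrees of freedom [17], a property that concerns only its mean.

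**Relation to linear quantile regression.** The closest earlier result is due to Knight [14], following Bassett and Koenker [1]. Un-regularized linear quantile regression in dimension $p$ interpolates exactly $p$ observations, and their covariates have a limit law weighted by a squared determinant. That setting is finite-dimensional, and the number of points is known in advance. In ours, the feature space may be infinite-dimensional, the number of points is random, and the labels may be discrete. A scalar precedent for our gradient result is Hong's observation [11] that the pathwise derivative of a sample quantile is asymptotically unbiased but inconsistent.

### 3.2 The limiting point process

For regular $\omega$, let $\Xi_\omega$ be the random finite subset of $M_\omega$ with law
$$\mathbb E[f(\Xi_\omega)]=q_\omega\sum_{k\ge0}\frac1{k!\,\lambda^k}\int f(S)\det\mathbf K_S\ \nu_\omega^{\otimes k}(\mathrm dS),\qquad q_\omega=\frac1{\det(I+H_\omega/\lambda)}.\tag{4}$$
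The normalization is the Fredholm expansion of the determinant [20, Chapter 3]. This is a DPP [12, 18], with correlation kernel $\langle K_x,(H_\omega+\lambda)^{-1}K_{x'}\rangle_{\mathcal H}$ relative to $\nu_\omega$. If $\mu_j$ are the eigenvalues of $H_\omega$, then $|\Xi_\omega|$ is distributed as a sum of independent Bernoulli variables with means $\mu_j/(\mu_j+\lambda)$.

## 4 Determinantal laws for (KBO)

### 4.1 The law of the margin points

Convergence of finite sets means weak convergence of their counting measures.

**Theorem 4.1 (Determinantal limit).** *Let $\omega_1,\dots,\omega_N$ be regular and pairwise separated. As $n\to\infty$,*
$$(\widehat\Xi_{\omega_1},\dots,\widehat\Xi_{\omega_N})\longrightarrow(\Xi_{\omega_1},\dots,\Xi_{\omega_N})\quad\text{in distribution},$$
*where the limits are independent. Jointly, the multipliers of the margin points converge to i.i.d. uniform variables on $[0,1]$, independent of the locations.*

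No condition on the spectrum of $K$ is needed, and separation is vacuous for $N=1$. The number of margin points stays bounded in probability, and its limit has mean $\operatorname{tr}\big(H_\omega(H_\omega+\lambda)^{-1}\big)$.

For quantile regression, the law can be approximated at finite $n$, conditionally on the inputs. Fix arbitrary points $x_1,\dots,x_n$ and any kernel with $K(x_i,x_i)\le\kappa$. Let $y_1,\dots,y_n$ be independent, with densities $f_i$ such that $\sqrt{f_i}$ is absolutely continuous and
$$\|(\sqrt{f_i})'\|_{L^2}\le B/2,\qquad\|(\sqrt{f_i})'\|_{\infty}\le B^{3/2}/2.\tag{5}$$
Gaussian and Laplace noises of scale at least $1/B$ satisfy (5), whatever their locations. Let $\hat h$ minimize
$$\frac1n\sum_{i=1}^n\big[(h(x_i)-y_i)_+-\tau h(x_i)\big]+\frac\lambda2\|h\|_{\mathcal H}^2 .$$
Let $\bar h$ minimize the expectation of this objective, after subtracting its value at $h=0$ to ensure integrability.

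**Theorem 4.2 (Finite-sample bound).** *Let $\mathsf P$ be the law of $E=\{i:\hat h(x_i)=y_i\}$, and let $\mathsf Q$ be the DPP on $\{1,\dots,n\}$ given by*
$$\mathsf Q(S)\ \propto\ \det\Big(\frac{\mathbf K_S}{\lambda n}\Big)\prod_{i\in S}f_i\big(\bar h(x_i)\big).$$
*For every $n\geq1$ and $0<\lambda\le B\kappa$,*
$$d_{TV}(\mathsf P,\mathsf Q)\le2\sqrt{\frac{(B\kappa)^3}{n\lambda^3}}.$$

The bound does not depend on the dimension or on the design. It remains informative when $\lambda\to0$ with $n\lambda^3\to\infty$, a regime in which the number of margin points can diverge.

### 4.2 General proof strategy for Theorems 4.1 and 4.2

**Step 1: removing the margin points.** By (2), deleting $k$ samples and adding a suitable linear term to the objective, which we call a *tilt*, leaves the solution unchanged. These samples are the margin points precisely when the tilted problem has *no* margin point and its solution places them on their kinks.

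**Step 2: invariance under tilts.** A bounded tilt can be compensated by moving each sample by $O(1/n)$. This displacement is statistically undetectable. The probability of having no margin point is therefore asymptotically independent of the tilt. We never need to compute it, since it becomes the normalizing constant $q_\omega$.

**Step 3: a volume computation.** When the tilted problem has no margin point, its solution is locally affine in the multipliers of the deleted samples. The admissible residuals of these samples then fill a parallelepiped with volume proportional to $\det\mathbf K_S/(\lambda n)^k$, which gives (4).

**Discussion.** The probability of having no margin point can be exponentially small as $\lambda\to0$, so Theorem 4.2 needs another argument. We instead compare $\mathsf P(S\cup\{i\})$ with $\mathsf P(S)$, one sample at a time. A Poincaré inequality for DPPs, with constant $1$, turns these local comparisons into a global bound. The proofs are in Appendices B and C.

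### 4.3 Applications to empirical bilevel gradient methods

From now on $n,m\to\infty$, at arbitrary relative speeds. Define the random vector
$$\Gamma_\omega=\Gamma^0_\omega+w_\omega(\Xi_\omega)^\top\mathbf K_{\Xi_\omega}^{-1}\,g_\omega(\Xi_\omega).$$

**Theorem 4.3 (Limit law of the gradient).** *Let $\omega_1,\dots,\omega_N$ be regular and pairwise separated. They are non-degenerate with probability tending to one, and $(\nabla\widehat{\mathcal F}(\omega_j))_j$ converges in distribution to $(\Gamma_{\omega_j})_j$, with independent components. Moreover, for every regular $\omega$, we have $\mathbb E[\Gamma_\omega]=\nabla\mathcal F(\omega)$ and*
$$\frac{q_\omega^2}{\lambda\kappa}\int\|w_\omega\|^2g_\omega^2\,\mathrm d\nu_\omega\ \le\ \mathbb E\|\Gamma_\omega-\nabla\mathcal F(\omega)\|^2\ \le\ \frac{\|g_\omega\|^2_{\mathcal H}}\lambda\int\|w_\omega\|^2\,\mathrm d\nu_\omega .$$

For the SVM, $u_\omega=-\lambda h^\star_\omega/\omega$, so $w_\omega=-y/\omega$ on the margin. Hence the empirical gradient is consistent *if and only if* $g_\omega$ vanishes $\nu_\omega$-almost everywhere. The identity for the mean is the continuous form of the known fact that interpolating on a DPP sample is ridge regression on average [9, 19]. In those works the user draws the DPP, whereas here it is produced by training.

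**Corollary 4.4 (Spurious stationarity).** *Let $U$ be admissible.*

1. *Suppose that $b$ and $\ell_{out}$ do not depend on $\omega$, and that $H_\omega$ is injective for all $\omega\in U$. For every non-empty open $V\subset U$, the infimum of $\|\nabla\widehat{\mathcal F}\|$ over the non-degenerate points of $V$ tends to $0$ in probability.*
2. *Suppose that $d=1$, that $\omega^\star\in U$ satisfies $\mathcal F'(\omega^\star)=0$, and that $\Gamma_{\omega^\star}$ is not constant. There is a fixed open interval around $\omega^\star$, every open subinterval of which contains a local minimizer of $\widehat{\mathcal F}$ with probability tending to one.*

In reweighted quantile regression with a Gaussian kernel, $H_\omega$ is injective as soon as $\nu_\omega\ne0$, by analyticity. A small empirical gradient then certifies nothing about $\nabla\mathcal F$.

Independence, however, allows the errors to average out along a trajectory. Let $\mathcal C$ be compact and convex, with its closed $\sigma$-neighborhood inside an admissible set for some $\sigma>0$. Let $\zeta_t$ be i.i.d. uniform on the unit ball, independent of the data. Given $\eta>0$ and $\hat\omega_0=\omega_0\in\mathcal C$, consider
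$$\hat\omega_{t+1}=\Pi_{\mathcal C}\big(\hat\omega_t-\eta\nabla\widehat{\mathcal F}(\hat\omega_t+\sigma\zeta_t)\big),\qquad\omega_{t+1}=\Pi_{\mathcal C}(\omega_t-\eta G_t).$$
In the first recursion, the gradient is replaced by $0$ at degenerate points. In the second, $G_t$ is a fresh draw from the law of $\Gamma_{\omega_t+\sigma\zeta_t}$.

**Corollary 4.5 (Full-batch descent becomes stochastic descent).** *For every $T$ and every continuous $f:\mathcal C^T\to\mathbb R$,*
$$\mathbb E\big[f(\hat\omega_1,\dots,\hat\omega_T)\mid\text{data}\big]\longrightarrow\mathbb E\big[f(\omega_1,\dots,\omega_T)\big]\quad\text{in probability}.$$
*Given the past, $G_t$ has uniformly bounded variance and mean $\nabla\mathcal F_\sigma(\omega_t)$, where $\mathcal F_\sigma(\omega)=\mathbb E[\mathcal F(\omega+\sigma\zeta_0)]$.*

The algorithm reuses the same data at every step, yet in the limit it receives fresh unbiased gradients of the smoothed *population* objective. Finite-horizon guarantees for projected stochastic gradient descent, such as those of [5], apply to this limit. The radius $\sigma$ can be arbitrarily small, and $\nabla\mathcal F_\sigma\to\nabla\mathcal F$ uniformly on $\mathcal C$ as $\sigma\to0$. The results of this subsection are proved in Appendix D.

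## 5 A solvable example

Consider the SVM with $p=1$ and $K(x,x')=xx'$, so that $\mathcal H\cong\mathbb R$. Assume that $\mathbb E_{\mathbb P}[yx]>0$ and that $\ell_{out}$ does not depend on $\omega$. Then $h^\star_\omega(x)=\theta x$ with $\theta>0$, and $H_\omega=\omega\theta^{-3}\varrho(1/\theta)$, where $\varrho$ is the density of $yx$. The process $\Xi_\omega$ has at most one point, and
$$\Gamma_\omega=\begin{cases}\theta g_\omega/\omega&\text{with probability }\lambda/(H_\omega+\lambda),\\0&\text{with probability }H_\omega/(H_\omega+\lambda),\end{cases}\qquad\mathcal F'(\omega)=\frac{\lambda}{H_\omega+\lambda}\,\frac{\theta g_\omega}\omega .$$
When there is one margin point, (3) is exactly zero. If $H_\omega g_\omega\ne0$, unperturbed gradient descent started at the non-stationary point $\omega$ therefore never moves, with probability tending to $H_\omega/(H_\omega+\lambda)$. The perturbation in Corollary 4.5 cannot be dropped in general.

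## 6 Conclusion and perspectives

**Summary.** The margin points of a kernel machine with a piecewise linear loss are asymptotically determinantal. This determines what the empirical gradient estimates in non-smooth (KBO): it is a noisy version of the population gradient, and the noise does not vanish with more data. Stopping rules based on its norm are therefore unreliable, whereas averaging over perturbed iterates is justified.

**Limitations and future work.** As in [6], the model has no un-penalized offset and the kernel does not depend on $\omega$. For the hinge loss, our results are asymptotic and keep $\lambda$ fixed. We do not know whether the condition $n\lambda^3\to\infty$ is sharp in Theorem 4.2. It also remains open whether the perturbation in Corollary 4.5 can be removed for infinite-dimensional kernels.

# Appendices

**Roadmap.** Appendix A establishes the differentiability results. Appendices B and C prove Theorems 4.1 and 4.2. Appendix D proves the results of Section 4.3.

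**Notations.** $Z^+$ is a compact neighborhood of $Z$, taken to be a ball in the continuous coordinates. $\Pi_S$ is the orthogonal projection onto the span of the features $K_x$ of the points of $S$. We write $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This distance does not increase under measurable maps, and its square is jointly convex and subadditive over products. It satisfies $\frac12\mathrm{Hel}^2\le d_{TV}\le\mathrm{Hel}$, and we also have $d_{TV}^2\le1-(\int\sqrt{PQ})^2$.

## A Regularity and Differentiability Results

By (A), convergence in $\mathcal H$ implies convergence in $C^1(Z^+)$.

**Lemma A.1 (Integration near the margin).** *Let $\omega$ be regular.*

1. *If $\rho_n\to r_\omega$ in $C^1(Z^+)$ and $f\in C_c(\mathcal Z\times\mathbb R)$, then $n\,\mathbb E_{\mathbb P}[f(z,n\rho_n(z))]\to\iint f(z,s)\,\pi_\omega(\mathrm dz)\,\mathrm ds$.*
2. *On a neighborhood of $\omega$, all parameters are regular, $\omega'\mapsto\nu_{\omega'}$ is weakly continuous, and $\omega'\mapsto h^\star_{\omega'}$ is $C^1$. Moreover,*
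$$\partial_\omega h^\star_\omega=-\lambda^{-1}u_\omega+(H_\omega+\lambda)^{-1}\int w_\omega(z)K_x\,\nu_\omega(\mathrm dz).$$

*Proof.* Cover $M_\omega$ by finitely many open boxes with coordinates $z=(\zeta,s)$, $s\in\mathbb R$, such that $\partial_sr_\omega>0$ on the closed box, $r_\omega<0$ on its bottom face, and $r_\omega>0$ on its top face. Take a smooth partition of unity near $M_\omega$ subordinate to these boxes. On the rest of $Z$, $|r_\omega|$ is bounded below. In each box, any $\rho$ that is $C^1$-close to $r_\omega$ vanishes exactly on a graph $s=s(\rho,\zeta)$, on which $\mathrm dS/\|\nabla_z\rho\|=\mathrm d\zeta/\partial_s\rho$. The first claim follows from the substitution $s\mapsto n\rho_n(\zeta,s)$ and dominated convergence.

For the second claim, consider the subgradient of $L_{in}(\omega',\cdot)$ at $h$ given by
$$\Psi(\omega',h)=\lambda h+\mathbb E_{\mathbb P}\big[(a+c\,\mathbf 1\{h(x)>b\})K_x\big],$$
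with $a,b,c$ evaluated at $\omega'$. Since $\mathbb P(M_\omega)=0$, the function $L_{in}(\omega,\cdot)$ is Gateaux differentiable at $h^\star_\omega$, so $\Psi(\omega,h^\star_\omega)=0$.

In each box, the indicator restricts the integral to $s>s(\rho,\zeta)$, with $\rho=h-b(\omega',\cdot)$. This endpoint is $C^1$ in $(\omega',h)$, with differential $-(\dot h(x)-\partial_\omega b^\top\dot\omega)/\partial_s\rho$. By Leibniz's rule, $\Psi$ is $C^1$ near $(\omega,h^\star_\omega)$, and at that point
$$\partial_h\Psi=H_\omega+\lambda,\qquad\partial_\omega\Psi=u_\omega-\int\partial_\omega b\,K_x\,\mathrm d\nu_\omega=\lambda^{-1}(H_\omega+\lambda)u_\omega-\int w_\omega K_x\,\mathrm d\nu_\omega .$$
Zeros of $\Psi$ are minimizers, so the implicit function theorem gives the differentiability and the formula. Thus $r_{\omega'}$ is continuous in $\omega'$ for the $C^1$ norm. The graph representation then gives regularity and weak continuity. ∎

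*Proof of Proposition 2.1.* By (A)–(C), $L_{out}$ is $C^1$, with $\partial_hL_{out}(\omega,h^\star_\omega)=g_\omega$. Apply the chain rule and Lemma A.1. ∎

*Proof of Proposition 3.1.* Freeze the multipliers outside $S$. For $\omega'$ near $\omega$, (2) and the equations $h(x_i)=b(\omega',z_i)$, $z_i\in S$, form an invertible linear system for the remaining multipliers. Its solution is $C^1$ in $\omega'$. All strict inequalities persist, so it yields $\hat h_{\omega'}$. Differentiating (2) shows that $\partial_\omega\hat h_\omega+\hat u_\omega/\lambda$ lies in the span of the features of $S$. Differentiating the interpolation equations shows that it equals $\hat w_\omega$ on $S$. The chain rule gives (3). ∎

**Remark A.2.** An open set $U$ of regular parameters is admissible if, for each $\omega'\in U$, we have $\partial_\omega r_{\omega'}\ne0$ $\pi_{\omega'}$-almost everywhere. Indeed, for each $z$, the set $\{\omega':r_{\omega'}(z)=0,\ \partial_\omega r_{\omega'}(z)\neq0\}$ is Lebesgue-null. Fix $\omega$. By Fubini's theorem, for almost every $\omega'$, the part of $M_{\omega'}$ where $\partial_\omega r_{\omega'}\ne0$ is $\pi_\omega$-null. The remaining part is null for $\mathsf p\,\mathrm dS$ by hypothesis.

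## B Proof of Theorem 4.1

### B.1 Tilted problems

We treat the $N$ inner problems as one problem on $\mathcal H^N$, and index by $j$ the objects attached to $\omega_j$. Let $\phi_j(z)\in\mathcal H^N$ have $K_x$ in position $j$ and zeros elsewhere. For $h\in\mathcal H^N$ and $\alpha\in[0,1]^N$, set
$$\rho_j(h,z)=\langle h,\phi_j(z)\rangle-b_j(z),\qquad\psi(z,\alpha)=\sum_j\big(a_j(z)+c_j(z)\alpha_j\big)\phi_j(z).$$
Write $h^\star=(h^\star_{\omega_j})_j$ and $\alpha^\star(z)=(\mathbf 1\{r_j(z)>0\})_j$.

For a finite sample $D\subset Z^+$ and a tilt $t\in\mathcal H^N$, let $h(D,t)$ minimize
$$\frac{\lambda n}2\|h\|^2+\langle t,h\rangle+\sum_{z\in D}\sum_j\ell_{in}(\omega_j,h_j(x),z).$$
It is characterized by
$$\lambda nh+t+\sum_{z\in D}\psi(z,\alpha_z)=0,\tag{6}$$
with multipliers $\alpha_z$ compatible with the signs of the residuals $\rho_j(h,z)$. Define the *gap*
$$\gamma(D,t)=1\wedge\min_{z\in D,\,j}\ n\,|\rho_j(h(D,t),z)|.$$

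Let $D_k=(z_{k+1},\dots,z_n)$ and $\hat h=h(D_0,0)$. Put $C_0=\max_{Z^+}\|K_x\|/\lambda$. Constants $C$ may depend on the problem and on the fixed values of $k$ and of the tilts, but not on $n$, $\varepsilon$ or $\delta$. We use four facts.

- **(F1)** By strong convexity, $\|h(D,t)-h(D,t')\|\le\|t-t'\|/(\lambda n)$. Hence $\gamma(D,\cdot)$ is $C_0$-Lipschitz.
- **(F2)** By (6), $h(D,t)=h(D\setminus z,\,t+\psi(z,\alpha_z))$. Removing a sample therefore moves the solution by at most $C/n$, as in [4].
- **(F3)** If $\gamma(D,t)>C_0\|t'-t\|$, then $h(D,t')=h(D,t)-(t'-t)/(\lambda n)$. Indeed, no residual changes sign or vanishes, so (6) holds.
- **(F4)** For fixed $k$ and $t$, $\|h(D_k,t)-h^\star\|=O_{\mathbb P}(n^{-1/2})$. Indeed, $\lambda nh^\star+t+\sum_{D_k}\psi(z,\alpha^\star(z))$ is a subgradient at $h^\star$. Up to a bounded term, it is a sum of centered, bounded, i.i.d. vectors.

The event $G_n=\{\|\hat h-h^\star\|\le n^{-1/4}\}$ has probability tending to one. On $G_n$ and for large $n$, every solution obtained by boundedly many removals and a bounded tilt is within $2n^{-1/4}$ of $h^\star$.

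Fix $j_1,\dots,j_k$, let $\mu=\bigotimes_{l\le k}(\pi_{j_l}\otimes\mathrm ds)$, and let $A\subset(\mathcal Z\times\mathbb R)^k$ be bounded and measurable. Lemma A.1 applies along any sequence $h_n\to h^\star$. By the portmanteau theorem, uniformly over deterministic $h$ with $\|h-h^\star\|\le2n^{-1/4}$,
$$\mu(\operatorname{int}A)-o(1)\le n^k\Pr\Big[\big(z_l,\,n\rho_{j_l}(h,z_l)\big)_{l\le k}\in A\Big]\le\mu(\overline A)+o(1).\tag{7}$$

**Lemma B.1 (Samples near a kink).** *Fix $k$ and $t$, and let $h=h(D_k,t)$.*

1. *For closed $A\subset Z$ and $R\ge0$,*
$$\limsup_n\mathbb E\big[\mathbf 1_{G_n}\#\{z\in D_k\cap A:n|\rho_j(h,z)|\le R\}\big]\le2(R+C)\,\pi_j(A).$$
2. *With probability tending to one, no sample satisfies $n|\rho_j(h,z)|\le1$ for two values of $j$.*
3. *For $\delta\le1$, $\limsup_n\Pr\big[\exists z\in D_k,\,j:\ 0<n|\rho_j(h,z)|\le\delta\big]\le C\delta$.*

*Proof.* (1) By (F2), a counted sample satisfies $n|\rho_j(h(D_k\setminus z,t),z)|\le R+C$. The solution in this inequality is independent of $z$. Condition on it and apply (7).

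(2) Let $j\ne l$ be two such values. On $G_n$ and for large $n$, the sample lies in $A=\{z\in Z:|r_l|\le\varepsilon\}$. Apply (1), and note that $\pi_j(A)\to\pi_j(M_l)=0$ as $\varepsilon\to0$.

(3) By (2), we may assume that the sample has no zero residual, so its multiplier $\alpha$ lies in $\{0,1\}^N$. Cover $Z$ by the closed cubes $Q$ of a grid, with centers $z_Q$, so fine that $\|\psi(z,\alpha)-\psi(z_Q,\alpha)\|\le\delta$ on $Q$ for all such $\alpha$. If the sample lies in $Q$, then (F1) and (F2) give
$$n\big|\rho_j\big(h(D_k\setminus z,\,t+\psi(z_Q,\alpha)),z\big)\big|\le(1+C_0)\delta.$$
For fixed $(Q,\alpha,j)$, this solution is independent of $z$. By (7), the expected number of such samples on $G_n$ is at most $C\delta\,\pi_j(Q)+o(1)$. Sum over $(Q,\alpha,j)$, using that the cubes have bounded overlap. ∎

### B.2 Invariance under tilts

**Lemma B.2.** *For fixed $k$ and $t$, and any Lipschitz function $\chi$,*
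$$\mathbb E[\chi(\gamma(D_k,t))]-\mathbb E[\chi(\gamma(D_0,0))]\to0.$$

*Proof.* We first compare two tilts $t,t'$ for the same $k$. Let $v=(t-t')/\lambda$ and $h=h(D_k,t)$, and fix $\varepsilon\in(0,1)$.

**A displacement field.** By separation, there are compact sets $M_j'\subset M_j\setminus\bigcup_{l\ne j}M_l$ with $\pi_j(M_j\setminus M'_j)\le\varepsilon$. They are disjoint and $\mathbb P$-null. Cut off the fields $-v_j(x)\nabla_zr_j/\|\nabla_zr_j\|^2$ outside small disjoint neighborhoods of the $M_j'$, add them, and mollify. This gives a smooth, compactly supported field $\xi$ with $\|\xi\|_\infty\le C$ and $\mathbb E_{\mathbb P}\|\xi\|\le\varepsilon$, such that
$$e_j(z):=v_j(x)+\nabla_zr_j(z)^\top\xi(z)$$
satisfies $|e_j|<\varepsilon$ on $M'_j$. The closed set $A_j=\{z\in Z:|e_j(z)|\ge\varepsilon\}$ then has $\pi_j(A_j)\le\varepsilon$. Let $z'=\Theta_n(z):=z+\xi(z)/n$, and let $D_k'$ be the displaced sample.

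**The displacement compensates for the tilt.** On $G_n$, uniformly in $z\in Z$,
$$n\rho_j(h+v/n,z')=n\rho_j(h,z)+e_j(z)+o(1).$$
Let $R=2+\max_j\sup_Z|e_j|\le C$. By Lemma B.1 and the law of large numbers, the following hold together with probability at least $1-C\varepsilon-o(1)$:

- the event $G_n$ occurs;
- $\sum_{D_k}\|\xi(z)\|\le2\varepsilon n$;
- for each $j$, no sample in $A_j$ has $n|\rho_j(h,z)|\le R$.

Suppose in addition that $\gamma(D_k,t)>\delta$, where $2\varepsilon<\delta<1$. Then each residual $\rho_j(h+v/n,z')$ has the sign of $\rho_j(h,z)$ and absolute value above $(\delta-2\varepsilon)/n$. By (6), $h+v/n=h(D_k',t'')$, where
$$t''=t'+\sum_{z\in D_k}\big(\psi(z,\alpha_z)-\psi(z',\alpha_z)\big).$$
Since $\psi$ is Lipschitz on $Z^+$, we have $\|t''-t'\|\le C\varepsilon$. Then (F1) gives $\gamma(D'_k,t')>\delta-C\varepsilon$.

**The displacement is undetectable.** For large $n$, $\Theta_n$ is a diffeomorphism. The Hellinger distance between the laws of $z$ and $z'$ equals the one between $\mathsf p$ and $\mathsf p_n=(\mathsf p\circ\Theta_n)\det\nabla\Theta_n$. The functions $n(\sqrt{\mathsf p_n}-\sqrt{\mathsf p})^2\le n|\mathsf p_n-\mathsf p|$ are uniformly bounded and supported in a fixed compact set. They tend to zero where $\mathsf p>0$. They also tend to zero where $\mathsf p=0$, since $\nabla\mathsf p=0$ there. Hence $n\,\mathrm{Hel}^2(\mathsf p,\mathsf p_n)\to0$, and the total variation distance between the laws of $D_k$ and $D_k'$ vanishes.

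We have shown that, uniformly in $\delta$,
$$\Pr[\gamma(D_k,t)>\delta]\le\Pr[\gamma(D_k,t')>\delta-C\varepsilon]+C\varepsilon+o(1),$$
the cases $\delta\le2\varepsilon$ and $\delta\ge1$ being trivial. Exchanging $t$ and $t'$ and letting $\varepsilon\to0$, the Lévy distance between the laws of the two gaps tends to zero.

**Changing $k$.** Condition on $z_1,\dots,z_k$, which almost surely avoid all the $M_j$, and take $t'=\sum_{l\le k}\psi(z_l,\alpha^\star(z_l))$. By (F4) and (6), $\gamma(D_0,0)=\gamma(D_k,t')$ with conditional probability tending to one. The first part and dominated convergence conclude the proof. ∎

### B.3 Identification of the limit

Let $X_n$ be the counting measure of the triples $(z_i,j,\alpha_{z_i,j})$ with $\rho_j(\hat h,z_i)=0$. It lives on a fixed compact subset of $\mathcal E=\mathcal Z\times\{1,\dots,N\}\times[0,1]$, and its mass is tight by Lemma B.1. Pass to any subsequence along which $X_n\to X$ and $\gamma(D_0,0)\to\gamma$ in distribution. Set $q=\Pr[\gamma>0]$. Since $X_n=0$ exactly when $\gamma(D_0,0)>0$, Lemma B.1(3) gives $\Pr[X=0]=q$.

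For $k\ge1$, define a measure $J_k$ on $\mathcal E^k$ by
$$J_k(f)=\mathbb E\Big[\mathbf 1\{X\text{ has mass }k\}\sum f(e_1,\dots,e_k)\Big],$$
where the sum is over the $k!$ orderings of the points of $X$. The analogous measures $J_{n,k}$ for $X_n$ converge weakly to $J_k$. We will prove that $J_k=q\Lambda_k$, where, for $e=(z_l,j_l,\alpha_l)_{l\le k}$,
$$\Lambda_k(\mathrm de)=\lambda^{-k}\Delta(e)\prod_{l\le k}\nu_{j_l}(\mathrm dz_l)\,\mathrm d\alpha_l,\qquad\Delta(e)=\det\big[\langle\phi_{j_l}(z_l),\phi_{j_{l'}}(z_{l'})\rangle\big]_{l,l'}.$$

**Localization.** Let $\mathcal O\subset\mathcal E^k$ be the open set on which $r_j(z_l)\ne0$ for all $l$ and all $j\ne j_l$. It carries $\Lambda_k$ by separation. It also carries $J_k$, by Lemma B.1(1) applied to the sets $\{|r_j|\le\varepsilon\}$ with $\varepsilon\to0$.

For $e\in\mathcal O$, let $\tilde\alpha_l$ be $\alpha^\star(z_l)$ with its coordinate $j_l$ replaced by $\alpha_l$. The tilt $t(e)=\sum_l\psi(z_l,\tilde\alpha_l)$ is continuous on $\mathcal O$.

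Fix $\delta\in(0,1/2)$. Consider a box $\mathcal B=\prod_l(B_l\times\{j_l\}\times I_l)$ with compact closure in $\mathcal O$, where $B_l$ is a rectangle with $\pi_{j_l}$-null boundary and $I_l$ is an interval. Take it so small that $C_0\|t(e)-t_0\|<\delta$ on $\mathcal B$, for some fixed $t_0$. Let $h_0=h(D_k,t_0)$, which is independent of $z_1,\dots,z_k$.

Let $\mathcal A$ be the event that, for some $(\alpha_l)_l$, the point $e=(z_l,j_l,\alpha_l)_l$ lies in $\mathcal B$ and
$$n\rho_{j_l}(h_0,z_l)=\lambda^{-1}\langle t(e)-t_0,\phi_{j_l}(z_l)\rangle\qquad\text{for all }l\le k.\tag{8}$$
For fixed locations, the right-hand side is affine in $(\alpha_l)_l$, with determinant $\lambda^{-k}\Delta(e)\prod_lc_{j_l}(z_l)$. It thus ranges over a parallelepiped that depends continuously on the locations. The corresponding subset of $(\mathcal Z\times\mathbb R)^k$ has $\mu$-null boundary and $\mu$-measure $\Lambda_k(\mathcal B)$. By (7), uniformly on $\{\|h_0-h^\star\|\le2n^{-1/4}\}$,
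$$n^k\Pr[\mathcal A\mid D_k]\to\Lambda_k(\mathcal B).\tag{9}$$

Let $\mathcal M$ be the event that the zero residuals of $\hat h$ are exactly $\rho_{j_l}(\hat h,z_l)$ for $l\le k$, and that the resulting point $e$ lies in $\mathcal B$. By exchangeability and Lemma B.1(2),
$$J_{n,k}(\mathcal B)=\frac{n!}{(n-k)!}\Pr[\mathcal M\cap G_n]+o(1).\tag{10}$$

**Upper bound.** Let $W_n$ be the event that all non-zero residuals of $\hat h$ exceed $2\delta/n$ in absolute value. Let $J^\delta_{n,k}$ be the contribution of $W_n$ to $J_{n,k}$. It satisfies (10) with $G_n$ replaced by $G_n\cap W_n$. By Lemma B.1(3), the total mass of $J_{n,k}-J^\delta_{n,k}$ is at most $C\delta+o(1)$.

On $\mathcal M\cap G_n\cap W_n$ and for large $n$, the multiplier of $z_l$ is $\tilde\alpha_l$. Hence $\hat h=h(D_k,t(e))$ by (F2), and $\gamma(D_k,t(e))>2\delta$. By (F3) and (F1),
$$h_0=\hat h+\frac{t(e)-t_0}{\lambda n}\qquad\text{and}\qquad\gamma(D_k,t_0)>\delta.$$
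In particular (8) holds, so $\mathcal A$ occurs. Using (9) and Lemma B.2,
$$\limsup_nJ^\delta_{n,k}(\mathcal B)\le\Pr[\gamma\ge\delta]\,\Lambda_k(\mathcal B)\le q\,\Lambda_k(\mathcal B).$$

**Lower bound.** Assume that $\Delta>0$ on $\mathcal B$. Suppose that $\gamma(D_k,t_0)>\delta$, that $\|h_0-h^\star\|\le n^{-1/4}/2$, and that $\mathcal A$ occurs. Let $h=h_0-(t(e)-t_0)/(\lambda n)$.

By (F3), $h=h(D_k,t(e))$, and it has no zero residual on $D_k$. By (8), $\rho_{j_l}(h,z_l)=0$. For large $n$, the other residuals of $z_l$ have the signs of $r_j(z_l)$. Thus $h$ satisfies (6) for $(D_0,0)$, so $h=\hat h$. The multipliers are unique because $\Delta>0$, so $\mathcal M\cap G_n$ occurs. Using (9), (10) and Lemma B.2,
$$\liminf_nJ_{n,k}(\mathcal B)\ge\Pr[\gamma>\delta]\,\Lambda_k(\mathcal B).$$

**Conclusion.** Let $f\ge0$ be continuous with compact support in $\mathcal O$. Cover this support by finitely many disjoint boxes as above, and let their mesh tend to zero. We obtain $J_k(f)\le q\Lambda_k(f)+C\delta\|f\|_\infty$. If $f$ is supported in $\{\Delta>0\}$, we also obtain $J_k(f)\ge\Pr[\gamma>\delta]\Lambda_k(f)$. Letting $\delta\to0$ gives $J_k=q\Lambda_k$.

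Since $X$ has finite mass, $q\big(1+\sum_{k\ge1}\Lambda_k(\mathcal E^k)/k!\big)=1$. This determines $q$, so the law of $X$ does not depend on the subsequence. Features with different labels $j$ are orthogonal, so $\Delta$ factorizes over $j$. Moreover, $\Delta$ does not depend on the multipliers. The law of $X$ is therefore that of independent processes (4) with i.i.d. uniform marks. ∎

## C Proof of Theorem 4.2

### C.1 A Poincaré inequality

Write $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$ and $\nabla_i\varphi(S)=\varphi(S+i)-\varphi(S)$. The next lemma is an application of the Bochner method of [3, 15].

**Lemma C.1.** *Let $L$ be a positive semi-definite matrix and $\mathsf Q(S)\propto\det L_S$. For every function $\varphi$,*
$$\operatorname{Var}_{\mathsf Q}(\varphi)\le\mathcal D(\varphi):=\sum_S\sum_{i\notin S}\mathsf Q(S+i)\,\big(\nabla_i\varphi(S)\big)^2.$$

*Proof.* The support of $\mathsf Q$ is closed under taking subsets. On it, define $\mathcal L\varphi=V-U$, where
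$$V(S)=\sum_{i\in S}\nabla_i\varphi(S-i),\qquad U(S)=\sum_{i\notin S}\frac{\mathsf Q(S+i)}{\mathsf Q(S)}\nabla_i\varphi(S).$$
This is the self-adjoint operator on $L^2(\mathsf Q)$ associated with the form $\mathcal D$, and its kernel consists of the constants. Let $\sum'$ denote summation over sets $R$ and ordered pairs $i\ne j$ outside $R$, with weight $\mathsf Q(R+i+j)$. Expanding the products gives
$$\mathbb E[V^2]=\mathcal D(\varphi)+\sum\nolimits'\nabla_i\varphi(R+j)\nabla_j\varphi(R+i),\qquad\mathbb E[UV]=\sum\nolimits'\nabla_i\varphi(R+j)\nabla_j\varphi(R).$$

Let $L^R$ be the Schur complement of $L_R$. Then $\mathsf Q(R+i)=\mathsf Q(R)L^R_{ii}$ and $\mathsf Q(R+i+j)=\mathsf Q(R)\big(L^R_{ii}L^R_{jj}-(L^R_{ij})^2\big)$. Therefore
$$\mathbb E[U^2]-\sum\nolimits'\nabla_i\varphi(R)\nabla_j\varphi(R)=\sum_R\mathsf Q(R)\sum_{i,j\notin R}(L^R_{ij})^2\,\nabla_i\varphi(R)\nabla_j\varphi(R)\ge0,$$
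by the Schur product theorem. Using the symmetry in $(i,j)$, these relations combine into
$$\mathbb E[(\mathcal L\varphi)^2]\ge\mathcal D(\varphi)+\sum\nolimits'\big(\nabla_i\nabla_j\varphi(R)\big)^2\ge\mathcal D(\varphi).$$
Every non-zero eigenvalue of $\mathcal L$ is thus at least $1$. ∎

### C.2 Adding one margin point

Put $\vartheta=B\kappa/\lambda\ge1$, $\bar v_i=\bar h(x_i)$ and $\bar f_i=f_i(\bar v_i)$. By (5), $\|f_i\|_\infty\le\frac12\int|f_i'|\le B/2$. Also, translating $f_i$ by $s$ moves it by at most $B|s|/2$ in Hellinger distance.

Fix $i$. For $\alpha\in[0,1]$, let $h^\alpha$ be the solution when the $i$-th loss is replaced by $(\alpha-\tau)h(x_i)$. Let $E^\alpha=\{j\ne i:h^\alpha(x_j)=y_j\}$ and $v^\alpha=h^\alpha(x_i)$. None of these depends on $y_i$.

The values of $\alpha$ that give a prescribed pattern of negative, zero and positive residuals at $j\neq i$ form an interval, since the optimality conditions are then linear. These finitely many intervals partition $[0,1]$. On an interval where $E^\alpha=S$, the difference $h^\alpha-h^{\alpha'}$ is orthogonal to the features of $S$, while $\lambda n(h^\alpha-h^{\alpha'})+(\alpha-\alpha')K_{x_i}$ lies in their span. Hence the continuous function $\alpha\mapsto v^\alpha$ has slope $-d_i(S)/(\lambda n)$ there, where
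$$d_i(S)=\|(I-\Pi_S)K_{x_i}\|^2\le\kappa.$$

We have $i\in E$ exactly when $y_i=v^\alpha$ for some $\alpha$, and then $E=E^\alpha+i$. The monotone substitution $y_i=v^\alpha$ gives, for $i\notin S$,
$$\mathsf P(S+i)=\frac{d_i(S)}{\lambda n}A_i(S),\qquad A_i(S)=\int_0^1\mathbb E\big[f_i(v^\alpha)\mathbf 1\{E^\alpha=S\}\big]\,\mathrm d\alpha.\tag{11}$$
In particular, $\mathsf P(S)=0$ when $\mathbf K_S$ is singular. On the other hand, $\mathsf Q(S+i)=\frac{d_i(S)}{\lambda n}\bar f_i\,\mathsf Q(S)$. If all the $\bar f_i$ are positive, Lemma C.1 with $\varphi=\sqrt{\mathsf P/\mathsf Q}$ yields
$$d_{TV}^2(\mathsf P,\mathsf Q)\le\operatorname{Var}_{\mathsf Q}(\varphi)\le\frac\kappa{\lambda n}\sum_{i=1}^n\Big\|\sqrt{A_i}-\sqrt{\bar f_i\mathsf P}\Big\|_2^2.\tag{12}$$
This derivation works for arbitrary positive weights in place of the $\bar f_i$. By continuity, the resulting bound on $d_{TV}^2$ also holds when some of them vanish.

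### C.3 Bounding the local error

Let $F_j$ be the distribution function of $y_j$, so that $\lambda n\bar h+\sum_j(F_j(\bar v_j)-\tau)K_{x_j}=0$. The objective defining $h^\alpha$, multiplied by $n$, has at $\bar h$ the subgradient
$$(\alpha-F_i(\bar v_i))K_{x_i}+\sum_{j\ne i}\big(\mathbf 1\{y_j<\bar v_j\}-F_j(\bar v_j)\big)K_{x_j}.$$
Its expected squared norm is at most $\kappa n$. By strong convexity,
$$\mathbb E(v^\alpha-\bar v_i)^2\le\frac{\kappa^2}{\lambda^2n}=\frac{\vartheta^2}{B^2n}.\tag{13}$$
Let $\mathsf P_i$ be the law of $E^\alpha$ for an independent uniform $\alpha$. The reverse triangle inequality in $L^2$, applied for each $S$, together with (5) and (13), gives
$$\Big\|\sqrt{A_i}-\sqrt{\bar f_i\mathsf P_i}\Big\|_2^2\le\int_0^1\mathbb E\Big(\sqrt{f_i(v^\alpha)}-\sqrt{\bar f_i}\Big)^2\mathrm d\alpha\le\frac{B\vartheta^2}{4n}.\tag{14}$$

We now pass from $\mathsf P$ to $\mathsf P_i$ in three steps. Let $\alpha_1=\mathbf 1\{y_i<v^0\}$ and $\alpha_2=\mathbf 1\{y_i<\bar v_i\}$.

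1. We have $E=E^{\alpha_1}$ unless $y_i\in[v^1,v^0]$. This event has probability at most $\frac B2\cdot\frac\kappa{\lambda n}$. The laws of $E$ and $E^{\alpha_1}$ are thus within Hellinger distance $\sqrt{\vartheta/n}$.

2. Given $(y_j)_{j\ne i}$, the variables $\alpha_1$ and $\alpha_2$ are the same function of two translates of $y_i$. Their conditional laws are within distance $B|v^0-\bar v_i|/2$. By (13), the laws of $E^{\alpha_1}$ and $E^{\alpha_2}$ are within distance $\vartheta/(2\sqrt n)$.

3. For fixed $\alpha,\alpha'$, let $s_j=(\alpha'-\alpha)K(x_i,x_j)/(\lambda n)$. The optimality conditions show that $h^{\alpha}(y+s)=h^{\alpha'}(y)+(\alpha'-\alpha)K_{x_i}/(\lambda n)$, so $E^{\alpha}(y+s)=E^{\alpha'}(y)$. The laws of $E^\alpha$ and $E^{\alpha'}$ are therefore within distance $B\|s\|/2\le\vartheta/(2\sqrt n)$. Since $\alpha_2$ is independent of $(y_j)_{j\neq i}$, joint convexity gives the same bound between the law of $E^{\alpha_2}$ and $\mathsf P_i$.

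Thus $\mathrm{Hel}(\mathsf P,\mathsf P_i)\le2\vartheta/\sqrt n$. With (14) and $\bar f_i\le B/2$, we get
$$\Big\|\sqrt{A_i}-\sqrt{\bar f_i\mathsf P}\Big\|_2\le\Big(\frac12+\sqrt2\Big)\vartheta\sqrt{\frac Bn}\le2\vartheta\sqrt{\frac Bn}.$$
Substituting into (12) gives $d^2_{TV}(\mathsf P,\mathsf Q)\le4\vartheta^3/n$. ∎

## D Consequences for Gradient Methods

### D.1 Proof of Theorem 4.3

**Convergence.** Marked configurations with an invertible Gram matrix and marks in $(0,1)$ form an open set, which has probability one under the limit law. By Theorem 4.1, each $\omega_j$ is non-degenerate with probability tending to one, and (3) applies.

We have $\alpha_i=\mathbf 1\{r_\omega(z_i)>0\}$ unless $|r_\omega(z_i)|\le\sqrt\kappa\|\hat h_\omega-h^\star_\omega\|$. By (F4) and $\mathbb P(M_\omega)=0$, this concerns a vanishing fraction of the samples. The law of large numbers then gives $(\hat u_\omega,\hat g_\omega,\widehat\Gamma^0_\omega)\to(u_\omega,g_\omega,\Gamma^0_\omega)$ in probability. The right-hand side of (3) is continuous in these quantities and in $S$ wherever $\mathbf K_S$ is invertible. The continuous mapping theorem gives the claimed limit.

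**Mean and upper bound.** Drop the index $\omega$, and let $w$ be one coordinate of $w_\omega$. Let $\mathsf K$ be the integral operator with kernel $K$ on $L^2(\nu)$, which has the same non-zero eigenvalues as $H$. For continuous $f$,
$$\det\big(\mathbf K_S+f(S)w(S)^\top\big)=\det\mathbf K_S+w(S)^\top\operatorname{adj}(\mathbf K_S)f(S),$$
$$\det\big(I+(\mathsf K+f\otimes w)/\lambda\big)=\det(I+\mathsf K/\lambda)\,\big(1+\langle w,(\mathsf K+\lambda)^{-1}f\rangle_{L^2(\nu)}\big).$$
Comparing the Fredholm expansions gives
$$q\sum_{k\ge1}\frac1{k!\,\lambda^k}\int w(S)^\top\operatorname{adj}(\mathbf K_S)f(S)\ \nu^{\otimes k}(\mathrm dS)=\langle w,(\mathsf K+\lambda)^{-1}f\rangle_{L^2(\nu)}.\tag{15}$$

For $f=w$, the integrand is non-negative, so $\mathbb E[w(\Xi)^\top\mathbf K_\Xi^{-1}w(\Xi)]\le\lambda^{-1}\int w^2\,\mathrm d\nu$. We also have $g(S)^\top\mathbf K_S^{-1}g(S)=\|\Pi_Sg\|^2\le\|g\|^2$. Apply the Cauchy–Schwarz inequality and sum over coordinates. This bounds $\mathbb E\|\Gamma-\Gamma^0\|^2$, and hence the variance, as claimed.

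For $f=g$, the vector $g(S)$ lies in the range of $\mathbf K_S$, so the integrand in (15) vanishes when $\mathbf K_S$ is singular. The left-hand side is thus $\mathbb E[w(\Xi)^\top\mathbf K_\Xi^{-1}g(\Xi)]$. Since $(\mathsf K+\lambda)^{-1}g$ is the restriction of $(H+\lambda)^{-1}g$ to the margin, (1) gives $\mathbb E[\Gamma]=\nabla\mathcal F$.

**Lower bound.** The variance equals $\frac12\mathbb E\|\Gamma-\Gamma'\|^2$ for an independent copy $\Gamma'$. Keep only the events on which one process is empty and the other is a singleton. They contribute
$$\frac{q^2}\lambda\int_{K(x,x)>0}\frac{\|w_\omega(z)\|^2g(x)^2}{K(x,x)}\,\nu(\mathrm dz).$$
The bound follows, since $K(x,x)\le\kappa$ and $g(x)=0$ whenever $K(x,x)=0$. ∎

### D.2 Proofs of Corollaries 4.4 and 4.5

**Lemma D.1 (Averaging over parameters).** *Let $U$ be admissible, $\chi\in L^1(U)$, and $\varphi$ bounded and continuous on $\mathbb R^d$. Then*
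$$\int\chi(\omega)\,\varphi(\nabla\widehat{\mathcal F}(\omega))\,\mathrm d\omega\longrightarrow\int\chi(\omega)\,\mathbb E[\varphi(\Gamma_\omega)]\,\mathrm d\omega\quad\text{in }L^2,$$
*for any uniformly bounded measurable definition of $\varphi(\nabla\widehat{\mathcal F})$ at degenerate points.*

*Proof.* Let $Y(\omega)=\varphi(\nabla\widehat{\mathcal F}(\omega))-\mathbb E[\varphi(\Gamma_\omega)]$. By Theorem 4.3 with $N=2$, $\mathbb E[Y(\omega)Y(\omega')]\to0$ for almost every pair. Integrate against $\chi(\omega)\chi(\omega')$ and use dominated convergence. ∎

*Proof of Corollary 4.4.* Let $O\subset\mathbb R^d$ be open, and suppose that $\Pr[\Gamma_\omega\in O]>0$ for all $\omega$ in a non-empty open set $V\subset U$. Apply Lemma D.1 with $\chi$ a probability density on $V$, with $\varphi\geq0$ positive exactly on $O$, and with the value $0$ at degenerate points. With probability tending to one, $\nabla\widehat{\mathcal F}$ takes a value in $O$ at some non-degenerate point of $V$. We use this observation in both parts.

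(1) Here $\Gamma_\omega=-\lambda^{-1}\langle u_\omega,(I-\Pi_{\Xi_\omega})g_\omega\rangle$. Since $H_\omega$ is injective, the features of the points of $\operatorname{supp}\nu_\omega$ span a dense subspace. We can therefore choose a finite $S\subset\operatorname{supp}\nu_\omega$ with $\mathbf K_S$ invertible and $\|(I-\Pi_S)g_\omega\|$ arbitrarily small. Every neighborhood of $S$ has positive probability under (4). The observation thus applies to every ball $O$ centered at $0$.

(2) The variable $\Gamma_{\omega^\star}$ is centered and not constant, so it takes both signs with positive probability. Each sign is attained at a finite set $S\subset\operatorname{supp}\nu_{\omega^\star}$ with $\mathbf K_S$ invertible. By continuity, the sign and the invertibility persist for $\omega$ near $\omega^\star$ and for points in small open neighborhoods of those of $S$. By Lemma A.1, these neighborhoods keep a positive $\nu_\omega$-mass. Hence $\Gamma_\omega$ takes both signs with positive probability for all $\omega$ in an interval around $\omega^\star$.

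Split any open subinterval into two halves. With probability tending to one, $\widehat{\mathcal F}'$ is negative at a point of the left half and positive at a point of the right half. The function $\widehat{\mathcal F}$ is continuous, by strong convexity of the inner problem, so it has a local minimizer between these two points. ∎

*Proof of Corollary 4.5.* Given the data, $(\hat\omega_t)$ is a Markov chain. Let $\widehat P$ be its transition operator and $P$ that of $(\omega_t)$. Let $f$ be continuous on $\mathcal C$, and let $\chi_\omega$ be the uniform density on the ball of radius $\sigma$ around $\omega$. Lemma D.1 with $\varphi(G)=f(\Pi_{\mathcal C}(\omega-\eta G))$ shows that $\widehat Pf(\omega)\to Pf(\omega)$ in probability for each $\omega$.

For every data set,
$$|\widehat Pf(\omega)-\widehat Pf(\omega')|\le\operatorname{mod}_f(\|\omega-\omega'\|)+\|f\|_\infty\|\chi_\omega-\chi_{\omega'}\|_{L^1},$$
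where $\operatorname{mod}_f$ is the modulus of continuity of $f$. The same bound holds for $Pf$. By compactness, $\|\widehat Pf-Pf\|_\infty\to0$ in probability, and $Pf$ is continuous.

Backward induction on $t$ gives the claim for products $f_1(\omega_1)\cdots f_T(\omega_T)$, and the Stone–Weierstrass theorem extends it to all continuous functions. The mean and variance of $G_t$ follow from Theorem 4.3, because $\nabla\mathcal F$ and the upper bound on the variance are continuous on the closed $\sigma$-neighborhood of $\mathcal C$. ∎
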